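# Prescribing the eigenvectors and eigenvalues of the smoother in spatial regression with differential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which smoothing matrices arise in spatial regression with a diffusion penalty and homogeneous Neumann conditions. Fix $n$ distinct locations in dimension two or three. Take any symmetric matrix that reproduces constants and has its other eigenvalues in $(0,1)$. We prove that it is exactly the smoothing matrix of the Laplace penalty on some smooth domain containing the locations. It is also obtained on any given bounded Lipschitz domain containing them, by choosing a smooth scalar diffusion coefficient, and, in the plane, with linear finite elements on a suitable polygon. Hence the oscillation property that motivates the Partial Eigen-Sign-Flip test has no extension to arbitrary domains or coefficients. The planar construction uses $2n(n-1)+1$ holes. This order is optimal: on smooth planar domains, the Laplace penalty needs at least $n(n-26)/24$ holes even to approximate all such matrices. We also give domains, varying with $n$, on which the test rejects a true hypothesis with probability tending to one, provided the residual degrees of freedom are proportional to $n$ and a small enough fraction of the components is fixed.

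**Keywords:** Demmler–Reinsch basis, roughness penalties, total positivity, resampling tests.

## 1 Introduction

This work studies the smoothing matrix of Spatial Regression with Partial Differential Equation regularization [SR-PDE; Sangalli et al., 2013; Azzimonti et al., 2015]. These models let the shape of the domain and the coefficients of a differential operator determine how observations are averaged. We ask what structure the smoother retains when either of these is left free.

In one dimension, smoothers are rigid. Demmler and Reinsch [1975] show that the $k$th eigenvector of a spline smoother has $k-1$ sign changes. Multivariate results include eigenvalue estimates on regular domains [Utreras, 1988] and low rank approximations built from eigenvectors [Wood, 2003; Bach, 2026]. For SR-PDE, Cavazzutti et al. [2024, Proposition 2] obtain increasingly oscillatory eigenvectors for the Laplace penalty on a square, with data at the nodes of a uniform mesh. They have no such result for general domains and operators, but report the same behavior in practice. On this basis, they argue that the bias of the Eigen-Sign-Flip test of Ferraccioli et al. [2022] lies in a few components, which their partial test leaves unflipped.

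The closest realization results come from spectral geometry. Colin de Verdière [1987] prescribes finitely many Laplace eigenvalues, including simple Neumann eigenvalues of planar domains. He first solves the problem on a graph, then thickens the graph, and finally removes the approximation error by a stability argument. We borrow this scheme. In dimension three one can also prescribe nodal sets [Enciso and Peralta-Salas, 2015] and imitate nonplanar networks by diffusions [Camar-Eddine and Seppecher, 2002]. The plane is more restrictive. Eigenvalue multiplicities are bounded [Cheng, 1976], and a planar network with all terminals on one face obeys determinantal sign constraints [Curtis et al., 1998]. We know of no earlier characterization of the attainable smoothing matrices in either dimension.

Here we prescribe the entire smoothing matrix, with all its eigenvectors and multiplicities, already in the plane. The work has two parts. In the first, we build a planar resistor network with positive conductances whose transfer map is an arbitrary small matrix, and we convert it into a domain. In the second, we prove that order $n^2$ holes are necessary. On a domain with few holes, a leading eigenspace followed by a large spectral gap must lie near a fixed set of low dimension.

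Section 2 recalls the model and the tests. Section 3 gives the realization theorem and its consequence for inference. Section 4 gives the lower bound, and Section 5 discusses the scope of the results. All proofs are in the Supporting Information, after the references.

## 2 Spatial regression with a diffusion penalty

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a domain, meaning a bounded connected open set with Lipschitz boundary. Let $\mathbf p_1,\dots,\mathbf p_n\in\Omega$ be distinct, with $n\ge2$. Consider $\mathcal Lf=-\operatorname{div}(K\nabla f)$, where $K$ is a smooth positive function on $\overline\Omega$. The Laplace penalty corresponds to $K=1$.

We impose homogeneous Neumann conditions. Thus $\mathcal L$ is defined on those $f\in H^1(\Omega)$ for which some $\mathcal Lf\in L^2(\Omega)$ satisfies
$$\int_\Omega(\mathcal Lf)\varphi=\int_\Omega K\nabla f\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1(\Omega).\tag{1}$$
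Such functions are locally in $H^2$, hence continuous.

### 2.1 The smoothing matrix and its discretization

The smoothing matrix $B$ maps $\mathbf y\in\mathbb R^n$ to the values at the locations of the minimizer of
$$\sum_{i=1}^n(y_i-f(\mathbf p_i))^2+\lambda\int_\Omega(\mathcal Lf)^2,\qquad\lambda>0.\tag{2}$$
In the discrete version, $f$, $\mathcal Lf$ and $\varphi$ in (1) belong to the space of linear finite elements on a triangulation. This gives the usual formula
$$B=\Psi(\Psi^\top\Psi+\lambda R_1^\top R_0^{-1}R_1)^{-1}\Psi^\top,\tag{3}$$
where $\Psi$, $R_0$ and $R_1$ are the evaluation, mass and stiffness matrices.

Let $E=\{\mathbf a\in\mathbb R^n:\mathbf 1^\top\mathbf a=0\}$. In both versions, $\mathcal L$ has the constants as its kernel and maps onto the functions of mean zero. So for $\mathbf a\in E$ there is a unique potential $u_{\mathbf a}$ in the range of $\mathcal L$ with
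$$\int_\Omega u_{\mathbf a}\,\mathcal Lf=\sum_ia_if(\mathbf p_i)\qquad\text{for all }f.\tag{4}$$
Define a symmetric operator $C$ on $E$ by $\mathbf a^\top C\mathbf a=\int_\Omega u_{\mathbf a}^2$. The following is the standard kernel form of the smoother.

**Proposition 1.** We have $B\mathbf 1=\mathbf 1$, and $B=C(C+\lambda I)^{-1}$ on $E$. In the continuous version, $C$ is positive definite.

**Definition 1.** A symmetric $n\times n$ matrix is *admissible* if it fixes $\mathbf 1$ and its eigenvalues on $E$ lie in $(0,1)$.

By Proposition 1, the continuous smoother is always admissible.

### 2.2 Eigen-Sign-Flip tests

Consider the model $\mathbf y=\mathbf x\beta+\mathbf f+\boldsymbol\epsilon$, where $\mathbf f=(f(\mathbf p_i))_i$, and the hypothesis $H_0:\beta=\beta_0$. Write the spectral decomposition $\Lambda=I-B=\sum_kd_k\mathbf v_k\mathbf v_k^\top$, and set
$$T_k=d_k(\mathbf v_k^\top\mathbf x)\,\mathbf v_k^\top(\mathbf y-\mathbf x\beta_0).$$
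The Partial Eigen-Sign-Flip test compares $\sum_kT_k$ with $\sum_k\pi_kT_k$. Here $\pi_k=1$ on a set $J$ of fixed components, and the other $\pi_k$ are independent uniform signs. The two-sided p-value is twice the smaller one-sided p-value. The Eigen-Sign-Flip test has $J=\emptyset$.

## 3 Smoothers with a prescribed spectral decomposition

Admissibility turns out to be the only constraint.

**Theorem 1.** Let $\Omega_0\subset\mathbb R^d$, $d\in\{2,3\}$, be a domain containing the distinct locations $\mathbf p_1,\dots,\mathbf p_n$. Let $B_*$ be admissible, and let $\eta>0$. Then $B=B_*$ holds exactly, for some $\lambda>0$, in a model of each of the following kinds.

- **(a)** The Laplace penalty on a domain $\Omega\subset\Omega_0$ with $C^\infty$ boundary, which contains the locations and satisfies $|\Omega_0\setminus\Omega|<\eta$. For $d=2$, this domain has $2n(n-1)+1$ holes.
- **(b)** The penalty (2) on $\Omega_0$ itself, with a smooth positive scalar $K$ that equals $1$ outside a set of volume less than $\eta$.
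- **(c)** For $d=2$, the finite element smoother (3) with $K=1$, on a triangulation with mesh size less than $\eta$. The domain is polygonal and otherwise as in (a).

The theorem is proved in Section S.2. By Proposition 1, any orthonormal basis of $E$, in any order, is therefore the ordered eigenbasis of a Laplace smoother, simultaneously for all $\lambda$.

For example, put the locations on a square grid with an even number of points per side. The first nonconstant eigenvector can be the checkerboard, and the last can be a linear trend. The eigenvalues can meanwhile be those of the continuous Laplace smoother on the square. Up to a rescaling of $\lambda$, the two models then have the same effective degrees of freedom.

*Remark 1.* For $K=1$ and $\mathbf a=\mathbf e_i-\mathbf e_j$, the quantity $(\mathbf a^\top C\mathbf a)^{1/2}$ is the biharmonic distance between $\mathbf p_i$ and $\mathbf p_j$ [Lipman et al., 2010]. So the distances among any $n$ affinely independent Euclidean points are, up to a common factor, biharmonic distances in a planar domain.

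### 3.1 A planar network with an arbitrary transfer map

Consider a connected graph with positive conductances $w_e$ and $2n$ distinct terminals, namely inputs $\iota_1,\dots,\iota_n$ and outputs $o_1,\dots,o_n$. Write $e^+,e^-$ for the endpoints of an edge $e$. Injecting currents $\mathbf a\in E$ at the inputs produces a potential $V_{\mathbf a}$ such that, for all functions $\varphi$ on the vertices,
$$\sum_ew_e\big(V_{\mathbf a}(e^+)-V_{\mathbf a}(e^-)\big)\big(\varphi(e^+)-\varphi(e^-)\big)=\sum_ia_i\varphi(\iota_i).\tag{5}$$
Normalize it by $\sum_jV_{\mathbf a}(o_j)=0$. The *transfer map* $\Gamma:E\to E$ is given by $\Gamma\mathbf a=(V_{\mathbf a}(o_j))_j$.

**Proposition 2.** For every $n\ge2$ there is a connected planar graph, with $2n(n-1)+1$ independent cycles, that has the following property. Every sufficiently small linear map $\Gamma:E\to E$ is its transfer map, for positive conductances that depend smoothly on $\Gamma$.

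The proof is in Section S.1. It starts from the identity
$$\frac{i}{i+j}+\frac{j}{i+j}=1,\qquad1\le i,j\le n.\tag{6}$$
Both matrices on the left are totally positive, and this is an open condition. Every matrix near $\mathbf 1\mathbf 1^\top$ is thus a sum of two totally positive matrices; see Johnson and Olesky [2004] for such sums in general. Each summand can be wired in a rectangle, and the two rectangles form the two halves of a sphere. At (6) the resulting bridge is balanced, so that $\Gamma=0$. It can then be unbalanced in any direction.

To obtain Theorem 1, we turn vertices into rooms and edges into narrow corridors. The locations lie in the input rooms, while the output rooms share nearly all the volume equally. Then $C$ is nearly proportional to $\Gamma^\top\Gamma$.

### 3.2 Consequence for inference on the linear component

The bias of a smooth field need not be concentrated on a few components, whatever the eigenvalues are.

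**Proposition 3.** Fix $\Omega_0$, a function $f$, and sets of $n$ distinct locations in $\Omega_0$ along which the sample variance of $\mathbf f$ tends to $1$. Let
$$\mathbf x=\mathbf f+\boldsymbol\xi,\qquad\mathbf y=\mathbf x\beta_0+\mathbf f+\boldsymbol\epsilon,$$
where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_x^2I)$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I)$ are independent. For each $n$, prescribe $n-1$ distinct positive numbers.

There are deterministic models, of any of the kinds in Theorem 1, in which $C$ has these eigenvalues up to a common factor and the following holds. If $0<\rho<1$ and $0\le\gamma<\rho^2/\{(1+\sigma^2)(1+\sigma_x^2)\}$, then the p-value of Section 2.2 tends to zero in probability, uniformly over all $\lambda$ with $\operatorname{tr}\Lambda\ge\rho n$ and all $J$ with $|J|\le\gamma n$.

The proof is in Section S.2. By uniformity, Type-I error tends to one also when $\lambda$ and $J$ are selected from the data within these ranges. The model changes with $n$, so this does not contradict asymptotic exactness for a fixed domain and operator. It shows that such exactness cannot be uniform over them.

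## 4 Lower bound on the number of holes

We now consider the continuous Laplace penalty on smooth planar domains. Let $\mathrm{Gr}_r$ be the manifold of $r$-dimensional subspaces of $E$, which has dimension $r(n-1-r)$. We measure the distance between two subspaces by the sine of the angle between their Plücker vectors, that is, the vectors of $r\times r$ minors of their bases in orthonormal coordinates.

**Theorem 2.** Let $1\le r\le n-2$ and $h\ge0$. There is a closed set $\mathcal Z\subset\mathrm{Gr}_r$, depending only on $(n,r,h)$, with the following properties.

- **(i)** It is a finite union of $C^1$ manifolds of dimension at most $6h+2n+8r-6$.
- **(ii)** Take any smooth planar domain with at most $h$ holes, any distinct locations in it, and $K=1$. Let $c_1\ge\dots\ge c_{n-1}$ be the eigenvalues of $C$, and let $S$ be the span of its first $r$ eigenvectors. Then
$$\operatorname{dist}(S,\mathcal Z)^2\le\binom{n-1}{r}\frac{c_{r+1}}{c_r}.$$

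**Corollary 1.** Let $h(n)$ be the least $h$ such that every admissible $n\times n$ matrix is a limit of Laplace smoothers on smooth planar domains with at most $h$ holes. The locations and $\lambda$ are allowed to vary. Then
$$\frac{n(n-26)}{24}\le h(n)\le2n(n-1)+1.$$

Both proofs are in Section S.3. A direct parameter count does not apply, since even simply connected domains form an infinite-dimensional family. However, differences of potentials depend only on the conformal type of the domain with marked points. The remaining freedom lies in the area measure, and a large spectral gap lets us replace that measure by $2r$ points.

## 5 Discussion

We have characterized the smoothing matrices of diffusion penalties with Neumann conditions, and found the order of the number of holes that the Laplace penalty needs to produce all of them in the plane. Any property of $B$ that holds for all domains, or for all diffusion coefficients on one domain, already follows from admissibility. Proposition 2 of Cavazzutti et al. [2024] can therefore be extended only under further assumptions.

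The examples use narrow corridors or coefficients of high contrast, and most of their volume lies in rooms without observations. We give no bounds on the widths or the contrast, and the meshes in Theorem 1(c) contain thin triangles. The results do not suggest that smoothers on regular domains with dense, evenly spread data behave in this way. The lower bound concerns the continuous Laplace penalty only. The leading constant in $h(n)$, and the contrast needed for a given target, remain open.

---

# Supporting Information: Proofs

## S.1 Proofs on the smoother and on the network

**Proof of Proposition 1.** Clearly $B\mathbf 1=\mathbf 1$. Let $\mathbf y\in E$, let $f$ minimize (2), and put $\mathbf r=\mathbf y-B\mathbf y$. The normal equations are
$$\lambda\int_\Omega\mathcal Lf\,\mathcal L\varphi=\sum_ir_i\varphi(\mathbf p_i).$$
Taking $\varphi=1$ gives $\mathbf r\in E$, and hence $B\mathbf y\in E$. By (4), $\lambda\mathcal Lf=u_{\mathbf r}$. For $\mathbf a\in E$, applying (4) again gives $\lambda\mathbf a^\top B\mathbf y=\int u_{\mathbf a}u_{\mathbf r}=\mathbf a^\top C\mathbf r$. So $\lambda B\mathbf y=C(\mathbf y-B\mathbf y)$, which is the stated formula.

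In the continuous version, inserting into (4) a smooth function supported near a single location shows that $u_{\mathbf a}\neq0$ whenever $\mathbf a\ne\mathbf 0$. ∎

**Proof of Proposition 2.** Put $m=n(n-1)$. A matrix is totally positive if all its minors are positive.

We use the Loewner–Whitney factorization [Fomin and Zelevinsky, 2000, Theorem 13 and Lemma 6]. Every totally positive $n\times n$ matrix $F$ is a product of one positive diagonal matrix and $m$ matrices that differ from the identity by one positive entry adjacent to the diagonal. The order of the factors and the positions of these entries do not depend on $F$. The entries are Laurent monomials in the minors of $F$, hence smooth in $F$.

Absorb the diagonal factor into a neighbor, and write $F=F_1\cdots F_m$. Set
$$\mathbf s_\ell=F_{\ell+1}\cdots F_m\mathbf 1,\qquad Q_\ell=\operatorname{diag}(\mathbf s_{\ell-1})^{-1}F_\ell\operatorname{diag}(\mathbf s_\ell).$$
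Each $Q_\ell$ has unit row sums and the same zero pattern as $F_\ell$, and
$$F=\operatorname{diag}(F\mathbf 1)\,Q_1\cdots Q_m.$$

*Step 1: one half of the network.* Take vertices $(\ell,k)$, for $0\le\ell\le m$ and $1\le k\le n$, and set $o_k=(m,k)$. Join a further vertex $\iota_k$ to $(0,k)$, with conductance $(F\mathbf 1)_k$. Whenever $Q_\ell(k,k')>0$, join $(\ell-1,k)$ to $(\ell,k')$, with conductance $\tau^{-\ell}Q_\ell(k,k')$. Here $\tau>0$ is a parameter.

The graph consists of $n$ parallel wires and, in each layer, one edge between adjacent wires. It can be drawn without crossings in a rectangle, with the inputs on the left side and the outputs on the right.

Hold the inputs at potential zero and the outputs at potentials $\mathbf z$. Let $\boldsymbol\varphi_\ell$ be the potentials in layer $\ell$. Multiply Kirchhoff's equations in layer $\ell<m$ by $\tau^{\ell+1}$. Their coefficients become affine in $\tau$, and at $\tau=0$ the equations read
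$$\boldsymbol\varphi_\ell=Q_{\ell+1}\boldsymbol\varphi_{\ell+1},\qquad\boldsymbol\varphi_m=\mathbf z.$$
This system is uniquely solvable, so the solution is smooth in $(F,\tau)$ near $\tau=0$. The currents leaving through the inputs are $\operatorname{diag}(F\mathbf 1)\boldsymbol\varphi_0=:W(F,\tau)\mathbf z$. Thus $W$ is smooth, and $W(F,0)=F$.

*Step 2: gluing two halves.* Let $F^+_{ij}=i/(i+j)$ and $F^-_{ij}=j/(i+j)$. Both are positive diagonal rescalings of $(1/(i+j))_{ij}$, which is totally positive by Cauchy's determinant formula. For every small matrix $M$, the matrix $F^++M$ is also totally positive.

Build the halves for $F^++M$ and $F^-$, and identify their corresponding terminals. Gluing the two rectangles along their boundaries draws this graph on a sphere, so it is planar. Every two adjacent wires are joined somewhere, since otherwise $F^-$ would have zero entries. So the graph is connected. It has $2mn+2n$ vertices and $2n+2m(n+1)$ edges, hence $2m+1$ independent cycles.

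Its response matrix, which maps terminal potentials to injected currents, has the form
$$\begin{pmatrix}A_1&-W\\-W^\top&A_2\end{pmatrix},\qquad W=W(F^++M,\tau)+W(F^-,\tau).$$
For $\tau>0$, it is symmetric and positive semidefinite, and its kernel consists of the constants.

At $\tau=0$, identity (6) gives $W=\mathbf 1\mathbf 1^\top+M$. By the implicit function theorem, for all small $(N,\tau)$ there is a smooth choice of $M$ with $W=\mathbf 1\mathbf 1^\top+N$. Fix one such $\tau>0$. The conductances, and with them $A_1$ and $A_2$, are now smooth functions of $N$ near $0$.

*Step 3: the transfer map.* Restrict to $N\mathbf 1=N^\top\mathbf 1=\mathbf 0$, so that $N$ is an arbitrary small linear map on $E$. The rows of the response matrix sum to zero, so $A_1\mathbf 1=A_2\mathbf 1=n\mathbf 1$. The response matrix therefore preserves $E\times E$, and it is positive definite there.

For injected currents $(\mathbf a,\mathbf 0)$, the terminal potentials $(\mathbf z',\mathbf z)\in E\times E$ solve
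$$A_1\mathbf z'-N\mathbf z=\mathbf a,\qquad A_2\mathbf z=N^\top\mathbf z'.$$
Hence, as operators on $E$,
$$\Gamma(N)=A_2^{-1}N^\top\big(A_1-NA_2^{-1}N^\top\big)^{-1}.$$
We have $\Gamma(0)=0$. The derivative at $0$ is $N\mapsto A_2(0)^{-1}N^\top A_1(0)^{-1}$, which is invertible. The inverse function theorem completes the proof. ∎

## S.2 Proofs on the realization of smoothers

Put $\mu=|\Omega_0|/n$. All matrix norms are operator norms.

**Lemma 1.** Consider a connected planar graph as in Section 3.1, with positive conductances that depend continuously on $\theta$ in a compact set $\Theta$. Let $\Gamma_\theta$ be its transfer map. Let $\kappa=1+\max|V_{\mathbf a}(v)|$, where the maximum is over $\theta$, unit vectors $\mathbf a\in E$, and vertices $v$. Let $0<\eta\le|\Omega_0|/5$.

For each kind of model in Theorem 1, there are $t>0$ and models of that kind, indexed by $\theta$, such that $C_\theta$ is continuous in $\theta$ and
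$$\|t^2C_\theta-\mu\,\Gamma_\theta^\top\Gamma_\theta\|\le4\kappa^2\eta\qquad\text{for all }\theta\in\Theta.$$
In the planar cases (a) and (c), the number of holes is the number of independent cycles of the graph.

**Proof.** *Step 1: rooms.* We choose pairwise disjoint closed topological balls $D_v\subset\Omega_0$, one for each vertex. They are smooth in cases (a) and (b), and polygonal in case (c). We require the following.

1. The location $\mathbf p_i$ is interior to $D_{\iota_i}$.
2. The output rooms satisfy $\sum_j\big||D_{o_j}|-\mu\big|<\eta$.
3. Each edge $e$ has a closed right circular cylinder $Z_e\subset\Omega_0$ of some length $\ell_e$ (a rectangle if $d=2$). Its bases are interior to flat parts of $\partial D_{e^+}$ and $\partial D_{e^-}$. The cylinders are pairwise disjoint and meet the rooms only in their bases.

To obtain the output rooms, nearly exhaust $\Omega_0$ by small disjoint closed cubes that avoid the locations. Divide the cubes into $n$ groups of nearly equal volume. Join each group into a tree by thin tubes that avoid the locations, the other cubes and the earlier tubes, and round the corners. This is possible because finitely many disjoint tame balls do not disconnect $\Omega_0$. For the other vertices take small balls in the remaining space, centered at $\mathbf p_i$ for the vertex $\iota_i$.

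Now draw the graph inside $\Omega_0$, with its vertices thickened to balls. By the disc theorem [Hirsch, 1976, Section 8.3], two ordered finite families of equally many disjoint smooth closed balls in a connected open subset of $\mathbb R^d$, $d\ge2$, are related by a diffeomorphism of that set. So the edges can be drawn as disjoint arcs between the chosen balls. Straighten a short middle piece of each arc. Extend its two end balls along the arc by thin arms, ending in flat faces perpendicular to that piece. This gives property 3. In case (c), take a polygonal approximation that keeps the flat faces.

*Step 2: corridors and models.* For small $t>0$, place in each $Z_e$ a coaxial corridor of length $\ell_e$, whose cross-section has $(d-1)$-dimensional volume $t\,w_e(\theta)\ell_e$. Call its ends the mouths $m_e^\pm$. Let $\Omega^\circ$ be the interior of the union of the rooms and corridors.

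- In case (a), take $K=1$. Obtain $\Omega$ from $\Omega^\circ$ by smoothing the corners at each mouth, adding a copy of a fixed collar scaled to the radius of that mouth. The added volume is $O(t^{d/(d-1)})$.
- In case (b), take $\Omega=\Omega_0$ and $K=s+(1-s)\chi$. Here $\chi$ is the indicator of the $s$-neighborhood of $\Omega^\circ$, mollified at radius $s$. We choose $s=s(t)>0$ so small that (7) below holds for all $\theta$.
- In case (c), take $K=1$ and $\Omega=\Omega^\circ$. Fix a triangulation of the rooms with mesh size less than $\eta$. Arrange that each location is interior to a triangle, and that each mouth center is interior to a boundary edge of a triangle, with all these triangles distinct. Split each mouth triangle in three by joining its opposite vertex to the ends of the mouth. Cut each corridor into a fixed, sufficiently large number of equal rectangles along its length, and each rectangle into two triangles.

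In all cases, $K=1$ on $\Omega^\circ$ and
$$\int_{\Omega\setminus\Omega^\circ}K=O(t^{3/2}).\tag{7}$$
Here and below, $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$ with the rooms fixed, and are uniform in $\theta$ and in unit vectors $\mathbf a$.

The volume conditions of Theorem 1 follow from property 2. In cases (a) and (c), $\Omega$ is homotopy equivalent to the graph, which gives the number of holes.

Let $\mathcal H$ be $H^1(\Omega)$, or the finite element space in case (c). Write $\|\varphi\|_K^2=\int_\Omega K|\nabla\varphi|^2$, and let $\overline\varphi(A)$ denote the average of $\varphi$ over $A$.

*Step 3: removing the point sources.* Fix a small closed ball $O_i$ centered at $\mathbf p_i$ and interior to its room. In case (c), take it interior to the triangle containing $\mathbf p_i$. Let $U\in\mathcal H$ solve
$$t^{-1}\int_\Omega K\nabla U\cdot\nabla\varphi=\sum_ia_i\overline\varphi(O_i),\qquad\varphi\in\mathcal H.\tag{8}$$
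In case (c), $\overline\varphi(O_i)=\varphi(\mathbf p_i)$, so $tu_{\mathbf a}-U$ is constant.

In the other cases, let $N_i$ be the Newtonian potential of $\delta_{\mathbf p_i}-|O_i|^{-1}1_{O_i}$. It vanishes outside $O_i$, and it is square integrable because $d\le3$. Moreover $\int N_i\,\mathcal Lf=f(\mathbf p_i)-\overline f(O_i)$. By (4),
$$tu_{\mathbf a}=U+t\sum_ia_iN_i+\text{constant}.\tag{9}$$
With $N_i=0$, formula (9) also covers case (c).

*Step 4: energy estimate.* Let $V$ equal $V_{\mathbf a}(v)$ on $D_v$, and interpolate affinely along the axis of each $Z_e$. Extend $V$ to $\mathbb R^d$ with Lipschitz constant $O(1)$. Its restriction to $\Omega$ belongs to $\mathcal H$. Integrating along the corridors gives
$$t^{-1}\int_{\Omega^\circ}\nabla V\cdot\nabla\varphi=\sum_ew_e\big(V_{\mathbf a}(e^+)-V_{\mathbf a}(e^-)\big)\big(\overline\varphi(m_e^+)-\overline\varphi(m_e^-)\big).\tag{10}$$
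The trace embedding $H^1(D_v)\to L^4(\partial D_v)$ holds for $d\le3$. Together with the Hölder and Poincaré inequalities, it yields
$$|\overline\varphi(m_e^\pm)-\overline\varphi(D_{e^\pm})|\le O(t^{-1/4})\|\varphi\|_K,\qquad|\overline\varphi(O_i)-\overline\varphi(D_{\iota_i})|\le O(1)\|\varphi\|_K.\tag{11}$$
Apply (5) to the function $v\mapsto\overline\varphi(D_v)$. By (11), the right sides of (8) and (10) differ by at most $O(t^{-1/4})\|\varphi\|_K$. By (7) and Cauchy–Schwarz, the same bound holds for $t^{-1}\int_{\Omega\setminus\Omega^\circ}K\nabla V\cdot\nabla\varphi$. Taking $\varphi=U-V$, we obtain
$$\|U-V\|_K=O(t^{3/4}).$$

The two mouth averages of any $\varphi$ in a corridor differ by at most $(tw_e)^{-1/2}\|\varphi\|_K$. By (11) and connectedness, the room averages of $U-V$ therefore differ from each other by $O(t^{1/4})$. After adding a constant to $U$, Poincaré's inequality gives
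$$\|U-V\|_{H^1(D_v)}=O(t^{1/4})\qquad\text{for every }v.\tag{12}$$

*Step 5: the region outside the output rooms.* Let $\Omega'=\Omega\setminus\bigcup_jD_{o_j}$, so that $|\Omega'|<\eta$. We claim that, for small $t$,
$$\int_{\Omega'}U^2\le\kappa^2\eta.\tag{13}$$

In cases (a) and (b), $\Delta U=O(t)$ inside the input rooms. The interior estimate for Poisson's equation and (12) give $U-V=o(1)$ uniformly on each $O_i$. So $(U-\kappa)_+$ and $(-U-\kappa)_+$ vanish on all the $O_i$. Using them as test functions in (8) shows that their gradients vanish. Since $\Omega$ is connected, $|U|\le\kappa$ on $\Omega$, and (13) follows.

In case (c), $\Omega$ consists only of rooms and corridors. Put $\varphi=U-V$. Integrating from a mouth along the axis bounds the integral of $\varphi^2$ over corridor $e$ by
$$2\ell_e\int_{m_e^+}\varphi^2+2\ell_e^2\|\varphi\|_K^2.$$
This is $o(1)$, by (12) and the trace inequality. So $\|U-V\|_{L^2(\Omega)}=o(1)$. Since $|V|\le\kappa-1$ on $\Omega$, we again obtain (13).

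*Step 6: conclusion.* Property 2, (12) and (13) give
$$\Big|\int_\Omega U^2-\mu|\Gamma_\theta\mathbf a|^2\Big|\le2\kappa^2\eta+o(1),\qquad\Big|\int_\Omega U\Big|\le2\kappa\eta+o(1).$$
The second bound uses $\sum_jV_{\mathbf a}(o_j)=0$. Since $u_{\mathbf a}$ has mean zero, (9) implies
$$t^2\mathbf a^\top C_\theta\mathbf a=\int_\Omega U^2-\frac1{|\Omega|}\Big(\int_\Omega U\Big)^2+o(1).$$
As $|\Omega|\ge4\eta$, the total error is at most $3\kappa^2\eta+o(1)$. This proves the inequality for small $t$.

Fix such a $t$. It remains to check continuity in $\theta$. In case (a), the boundary varies smoothly with the corridor radii. The domains for nearby parameters are thus related by diffeomorphisms that are $C^1$-close to the identity and fix the $O_i$. After pulling back, the coefficients in (8) and the volume element vary continuously in $L^\infty$. In case (b), $K$ varies continuously in $L^\infty$ and is bounded below by $s$. In both cases, the Lax–Milgram estimate and (9) show that $C_\theta$ is continuous. In case (c), the nodes move continuously, and so do the finite element matrices. ∎

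**Proof of Theorem 1.** Let $C_*=B_*(I-B_*)^{-1}$ on $E$, which is positive definite. Let $\Theta$ be a closed ball of symmetric operators on $E$, centered at $C_*$, with radius $\varrho$ less than the smallest eigenvalue of $C_*$.

For a sufficiently small $\delta>0$, Proposition 2 gives conductances, continuous in $\theta\in\Theta$, with $\Gamma_\theta=\delta\theta^{1/2}$. These determine $\kappa$. Decrease $\eta$ until $\eta\le|\Omega_0|/5$ and $4\kappa^2\eta\le\varrho\mu\delta^2$. Apply Lemma 1, and put $\lambda=\mu\delta^2/t^2$. Then
$$\|C_\theta/\lambda-\theta\|\le\varrho\qquad\text{for all }\theta\in\Theta.$$
The continuous map $\theta\mapsto C_*+\theta-C_\theta/\lambda$ therefore sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point, at which $C_\theta=\lambda C_*$. Proposition 1 gives $B=B_*$. ∎

**Proof of Proposition 3.** The projection of $\mathbf f$ on $E$ has norm $b_n\sqrt{n-1}$, where $b_n\to1$. Choose an orthonormal basis $\mathbf v_1,\dots,\mathbf v_{n-1}$ of $E$ with $\mathbf v_k^\top\mathbf f=b_n$ for all $k$. Theorem 1 realizes it as the eigenbasis of $C$, with eigenvalues $c_1>\dots>c_{n-1}$ proportional to the prescribed ones.

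The constant eigenvector contributes nothing to the statistic. For the others, $T_k=d_kZ_k$, where
$$d_k=\frac{\lambda}{\lambda+c_k},\qquad Z_k=(b_n+\mathbf v_k^\top\boldsymbol\xi)(b_n+\mathbf v_k^\top\boldsymbol\epsilon).$$
The $Z_k$ are independent and identically distributed, with mean $b_n^2$ and bounded fourth moments. So $n^{-1}\sum_kZ_k^2\to m_2:=(1+\sigma^2)(1+\sigma_x^2)$ in probability.

The $d_k$ increase with $k$ and lie in $[0,1]$. Summation by parts and Kolmogorov's inequality give
$$\sup_\lambda\Big|\sum_kd_k(Z_k-b_n^2)\Big|\le\max_j\Big|\sum_{k\ge j}(Z_k-b_n^2)\Big|=O_P(\sqrt n).$$
Also $\sum_{k\in J}|T_k|\le(\gamma n\sum_kZ_k^2)^{1/2}$. Uniformly over the stated $\lambda$ and $J$, we get
$$\sum_{k\notin J}T_k\ge n\big(\rho-\sqrt{\gamma m_2}-o_P(1)\big),$$
and $\rho>\sqrt{\gamma m_2}$ by assumption. The fixed components cancel when the observed and flipped statistics are compared. When the sum above is positive, Hoeffding's inequality bounds the upper one-sided p-value by
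$$\exp\Big\{-\Big(\sum_{k\notin J}T_k\Big)^2\Big/\Big(2\sum_kZ_k^2\Big)\Big\}.$$
This tends to zero in probability, uniformly in $\lambda$ and $J$. ∎

## S.3 Proofs on the number of holes

We need a dimension bound that survives taking closures. Call a set or function *definable* if it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. This class contains all semialgebraic sets and functions. We use three published facts.

**(F1)** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [van den Dries and Miller, 1994]. Hence definable sets are finite unions of $C^1$ manifolds. Their closures, and their images under definable maps, are definable and have no larger dimension [van den Dries, 1998, Chapters 4 and 7].

**(F2)** Let $F(s,x)$ be semialgebraic on $\mathcal T\times\mathbb R^m$ and integrable in $x$ for every $s\in\mathcal T$. Then $s\mapsto\int F(s,x)\,dx$ is a polynomial in globally subanalytic functions and their logarithms, and so is definable [Comte et al., 2000; Cluckers and Miller, 2011, Theorem 1.3].

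**(F3)** For $k\ge3$, the moduli stack of smooth complex projective curves of genus $g$ with $k$ distinct marked points is a smooth Deligne–Mumford stack of finite type and dimension $3g-3+k$ [Deligne and Mumford, 1969; Knudsen, 1983]. In particular, every such marked curve is a fiber of one of finitely many algebraic families, over smooth affine varieties of that dimension.

On a compact Riemann surface with distinct marked points $z_1,\dots,z_k$, let $G_{ab}$ solve $-\Delta G_{ab}=\delta_{z_a}-\delta_{z_b}$. Up to a constant, it depends only on the conformal structure. Consider the array
$$\big(G_{ab}(z_c)-G_{ab}(z_d)\big)_{a,b,c,d\text{ distinct}}.\tag{14}$$
The next lemma is an instance of the tameness of periods [see Bakker et al., 2024]. We give a direct proof.

**Lemma 2.** For $k\ge4$, the set of arrays (14) arising from surfaces of genus $g$ is definable, and has dimension at most $6g-6+2k$.

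**Proof.** By (F1) and (F3), it suffices to show that (14) is a definable function on the base $\mathcal T$ of each family.

On the fibers, the holomorphic differentials form an algebraic vector bundle of rank $g$ over $\mathcal T$. The differentials with at most simple poles at $z_a$ and $z_b$ form one of rank $g+1$. After passing to a finite affine cover, we can therefore choose the following, algebraically in the base point:

- a basis $\zeta_1,\dots,\zeta_g$ of holomorphic differentials;
- differentials $\alpha_{ab}$ whose only poles are simple poles at $z_a$ and $z_b$, with residues $1$ and $-1$.

For distinct $a,b,c,d$, the fiber integrals
$$\int\zeta_j\wedge\overline{\zeta_l},\qquad\int\alpha_{ab}\wedge\overline{\zeta_l},\qquad\int\alpha_{ab}\wedge\overline{\alpha_{cd}}\tag{15}$$
converge absolutely, because their singularities are $O(1/|z|)$. The family and the integrands are semialgebraic in real coordinates. By cell decomposition, the fibers are, up to null sets and uniformly in the base point, finite unions of semialgebraic graphs over subsets of $\mathbb R^2$. By a change of variables and (F2), the real and imaginary parts of (15) are definable on $\mathcal T$.

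The differential $\omega_{ab}=-4\pi\,\partial G_{ab}$ is meromorphic, with the same poles and residues as $\alpha_{ab}$. The singularities of $G_{ab}$ are logarithmic, so Stokes' theorem gives
$$\int\omega_{ab}\wedge\overline{\zeta_l}=-4\pi\int d\big(G_{ab}\overline{\zeta_l}\big)=0.$$
Hence $\omega_{ab}=\alpha_{ab}-\sum_jq_j\zeta_j$, where the $q_j$ solve a linear system with coefficients among (15). This system is invertible, since its matrix is a multiple of the Gram matrix of the $\zeta_j$. Finally, Green's identity gives
$$G_{ab}(z_c)-G_{ab}(z_d)=\int dG_{ab}\wedge{*dG_{cd}}=\frac1{8\pi^2}\operatorname{Re}\Big(\mathrm i\int\omega_{ab}\wedge\overline{\omega_{cd}}\Big).$$
This is a rational function of the real and imaginary parts of (15), so it is definable. ∎

**Proof of Theorem 2.** For $x\in\Omega$ other than a location, define $\Phi(x)\in E$ by $\mathbf a^\top\Phi(x)=u_{\mathbf a}(x)$. Then $\int_\Omega\Phi=\mathbf 0$ and $C=\int_\Omega\Phi\Phi^\top$. For distinct points $x_1,x_1',\dots,x_r,x_r'$, none of them a location, put
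$$Y_j=\Phi(x_j)-\Phi(x_j').$$

*Step 1: construction of $\mathcal Z$.* Suppose $\Omega$ has $g\le h$ holes. Its Schottky double is a compact Riemann surface of genus $g$, with a reflection $x\mapsto x^*$ that fixes $\partial\Omega$. Mark the $n$ locations, the points $x_j$ and $x_j'$, and the reflections of these $2r$ points. This gives $k=n+4r$ distinct marked points, of which the first $n$ are the locations.

For $i<n$, the function $x\mapsto G_{in}(x)+G_{in}(x^*)$ is even under the reflection, so it satisfies the Neumann condition. In $\Omega$ it has the same singularities as $u_{\mathbf e_i-\mathbf e_n}$. The two functions therefore differ by a constant, and
$$(\mathbf e_i-\mathbf e_n)^\top Y_j=\big[G_{in}(x_j)-G_{in}(x_j')\big]+\big[G_{in}(x_j^*)-G_{in}((x_j')^*)\big].$$
The vectors $\mathbf e_i-\mathbf e_n$ span $E$. So $(Y_1,\dots,Y_r)$ is a fixed linear function of the array (14).

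Apply this linear function to all arrays of genus at most $h$ with $k$ marked points. Keep the linearly independent $r$-tuples, take their spans, and let $\mathcal Z$ be the closure of the resulting set. By Lemma 2 and (F1), $\mathcal Z$ is definable, and its dimension is at most $6h-6+2(n+4r)$. This proves (i).

*Step 2: approximation of the eigenspace.* Draw the $2r$ points independently and uniformly from $\Omega$. The $Y_j$ are independent, with $\mathbb E[Y_jY_j^\top]=2C/|\Omega|$. Express them in the eigenbasis of $C$, and let $M_I$ be the minor of $(Y_1,\dots,Y_r)$ with row set $I$. Expanding the two determinants gives
$$\mathbb E[M_I^2]=r!\,(2/|\Omega|)^r\prod_{l\in I}c_l.$$
Let $I_0=\{1,\dots,r\}$. Then
$$\nu:=\frac{\sum_{I\ne I_0}\mathbb E[M_I^2]}{\sum_I\mathbb E[M_I^2]}\le\binom{n-1}{r}\frac{c_{r+1}}{c_r}.$$

The random variable $\sum_{I\ne I_0}M_I^2-\nu\sum_IM_I^2$ has mean zero, and it vanishes when the $Y_j$ are linearly dependent. They are linearly independent with positive probability, because $\mathbb E[M_{I_0}^2]>0$. So some choice of distinct points, avoiding the locations, gives linearly independent $Y_j$ with
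$$\frac{\sum_{I\ne I_0}M_I^2}{\sum_IM_I^2}\le\nu.$$
The left side is the squared distance between their span and $S$. Their span belongs to $\mathcal Z$, which proves (ii). ∎

**Proof of Corollary 1.** The upper bound is Theorem 1(a). For the lower bound, we may assume $n>26$. Take $h=h(n)$ and $r=\lfloor(n-9)/2\rfloor$.

Fix $S\in\mathrm{Gr}_r$ and $0<s<1$. Let $C_*$ act as $1$ on $S$ and as $s$ on its orthogonal complement in $E$. The admissible matrix that equals $C_*(C_*+I)^{-1}$ on $E$ is a limit of Laplace smoothers on domains with at most $h$ holes. By Proposition 1, the corresponding operators $C/\lambda$ converge to $C_*$. Their leading $r$-dimensional eigenspaces thus converge to $S$, and Theorem 2 gives
$$\operatorname{dist}(S,\mathcal Z)^2\le\binom{n-1}{r}s.$$
Letting $s\to0$ shows that $S\in\mathcal Z$. So $\mathcal Z=\mathrm{Gr}_r$, and comparing dimensions gives $r(n-1-r)\le6h+2n+8r-6$. Therefore
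$$6h\ \ge\ r(n-9-r)-2n+6\ \ge\ \frac{(n-8)(n-10)}4-2n+6\ >\ \frac{n(n-26)}4.\qquad∎$$
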